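# Replacing Multi-Stage Spot Markets for Demand Response with Few Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable forecasts are revised several times between the day-ahead and real-time markets, and flexible loads differ in how much they value early notice. Efficient trade in demand response can be arranged through a spot market at each of $m$ intermediate stages. We determine how much welfare is lost when all of these markets are replaced by $k$ call options with fixed, stage-dependent strike prices. The buyer and the aggregator are risk neutral and see the same forecasts. Prices and the conditional wind density are bounded. Disutilities have curvature between two distinct positive constants, plus a surcharge that rises strictly as notice shortens. Over this class, the worst-case welfare gap of the best $k$ options is of order $k^{-1-1/m}$. A randomized design attains this rate without knowing the forecast model, with a constant polynomial in $m$ and the model parameters. The resulting trade is an approximate competitive equilibrium. In contrast, $k$ priority classes can lose order $k^{-2/m}$.

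## I. Introduction

Between the day-ahead market and delivery, a load serving entity (LSE) receives a stream of improving wind forecasts. It would like to postpone any request for load reduction. The loads would like to hear early, and some need notice much more than others. An efficient schedule therefore calls different loads at different times.

Muthirayan, Kalathil, Li, Poolla and Varaiya [1] studied this conflict with one intermediate stage. They showed that a spot market at that stage is efficient. Since such a market is costly to organize, they proposed an over-the-counter call option instead. They characterized its best strike price and observed a small welfare loss in a numerical example. They noted that choosing this price may require unavailable information, and they left multiple intermediate stages open.

*How many options does it take to replace the spot markets?* With one stage, the theory of priority service gives a loss of order $k^{-2}$ for $k$ contracts [2], [3]. With $m$ stages, a load is described by $m$ costs, one for each notification time. Sorting $m$-dimensional types into $k$ classes gives a loss of order $k^{-2/m}$ [4]. At that rate, accuracy $\varepsilon$ requires about $\varepsilon^{-m/2}$ contracts, which suggests that options are practical only for very few stages.

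*Can an aggregator do better than a menu of classes?* It can. An option obliges the aggregator to deliver a quantity, and leaves it free to choose the loads. Errors made by different contracts can therefore cancel before any load is curtailed. We show that this cancellation improves the rate to $k^{-1-1/m}$, and that no design improves it further in the worst case.

### A. Our Contributions

All results are for the model of Section II, under Assumptions 1 and 2.

- First, we construct a random book of at most $k$ options with welfare gap $O(k^{-1-1/m})$ (Theorem 1). Its strikes and volumes depend only on the loads and a price cap. The guarantee holds with high probability for each forecast model, and for every best response of the LSE. The number of options needed for a gap $\varepsilon$ is thus at most linear in $1/\varepsilon$ and polynomial in $m$ and the model parameters.
- Second, we give option prices at which this trade is an approximate competitive equilibrium, with the same error (Theorem 2).
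- Third, we prove a matching lower bound for nondegenerate parameter values (Theorem 3). It applies to arbitrary strikes and volumes chosen with full knowledge of the forecast model.
- Fourth, we show that dividing the loads into $k$ uniformly treated groups can lose order $k^{-2/m}$ (Theorem 4). For $m\ge2$, pooling the loads therefore changes the exponent.

### B. Related Work

*Priority Service and Finite Menus:* Chao and Wilson [2] and Wilson [3] established the $k^{-2}$ law for one-dimensional types. Bergemann, Yeh and Zhang [4] obtained the rate $k^{-2/d}$ for finite menus with $d$-dimensional types. In these works a customer's class determines its service. Here only the contract with the LSE is finite, and the aggregator controls its loads individually.

*Options and Early Notification:* Gedra and Varaiya [5] proposed callable forwards for interruptible power. Strauss and Oren [6] added early notification to priority pricing. Oren [7] and Kamat and Oren [8] introduced and priced calls with two exercise dates and two strikes, matched to one customer's curtailment costs. We use the $m$-date version of their instrument and ask how few are needed for a whole population.

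*Multi-stage Dispatch and Aggregation:* Our planner's problem is a form of risk-limiting dispatch [9]. Alizadeh *et al.* [10] describe large load populations by clustering. Hübner and Hug [11] bound the loss from a limited number of package bids by a Wasserstein distance between price distributions.

*Discrepancy and Approximation:* Stratified sampling and the error rate $k^{-1/2-1/(2m)}$ for half-spaces are classical [12], [13]. Makovoz [14] obtained this rate for threshold networks, and Siegel and Xu [15] proved it sharp. We borrow stratified sampling from this literature, together with Fourier test functions that avoid a given point set. Our rate is the square of theirs. The main task is to show that welfare is quadratic in the sampling error, although delivery must be exact at every stage, notifications are irreversible, and the LSE adapts its behavior to the sample.

Section II presents the model. Sections III and IV describe the planner and the spot markets. Section V gives the design, Section VI the lower bounds, and Section VII concludes. Proofs are in Section VIII.

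## II. Preliminaries

The LSE must serve a known load $l$. It buys $q\ge0$ units day-ahead at price $\pi^{da}>0$ and obtains load reductions at stages $t=1,\dots,m$. At delivery it receives wind $w\ge0$ and buys any shortfall at the real-time price $\pi^{rt}$. Surplus is spilled. We write $a_\pm=\max(\pm a,0)$.

### A. Model Uncertainties

Both parties observe a filtration $\mathcal F_1\subset\dots\subset\mathcal F_m$ on a standard Borel probability space. We fix regular conditional distributions, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and let $\|\cdot\|$ denote the $L^2$ norm. The expected balancing cost after $u$ units have been procured is
$$G(u)=\mathbb E_m\big[\pi^{rt}(l-u-w)_+\big].$$

**Assumption 1.** *Almost surely, $0\le\pi^{rt}\le1$ and $G$ has an $L$-Lipschitz derivative.*

The second condition holds if $w$ has density at most $L$ given $\mathcal F_m$ and $\pi^{rt}$. The function $G$ is convex, and $-G'\in[0,1]$. We call the filtration together with $(l,w,\pi^{da},\pi^{rt})$ the *forecast model*. No Markov property or ordering of information states is assumed.

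### B. Decision Making of Players

**Aggregator:** Loads are indexed by a notice profile $b$ in
$$B=\{b\in\mathbb R^m:\ b_1=0,\ b_m\le1,\ b_{t+1}-b_t\ge\alpha\text{ for }t<m\},$$
where $0<\alpha\le1$. The number $b_t$ is the extra cost per unit of being notified at stage $t$. Profiles have an arbitrary probability distribution $\eta$.

A *dispatch* $y$ specifies square-integrable, $\mathcal F_t$-measurable reductions $y_t(b)\ge0$. Put $\bar y_t=\int y_t\,d\eta$ and $Y=\sum_t\bar y_t$. The expected disutility is
$$\mathcal C(y)=\mathbb E\int\Big[\phi_b\Big(\sum_t y_t(b)\Big)+\sum_t b_ty_t(b)\Big]d\eta(b).$$

**Assumption 2.** *The functions $\phi_b:[0,\infty)\to\mathbb R$ are differentiable and depend measurably on $b$. They satisfy $\phi_b(0)=0$ and $0\le\phi_b'(0)\le1$, and all difference quotients of $\phi_b'$ lie in $[1,\Lambda]$.*

The constants $1$ in these assumptions fix the units of price and energy. For $m=1$ this is the cost structure of [1], with bounds on prices, curvature and wind density.

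It is useful to resolve the loads into infinitesimal *units*. The unit at position $\zeta\ge0$ within profile $b$ has base cost $z=\phi_b'(\zeta)$, and it costs $z+b_t$ if notified at stage $t$. Let $\mu$ be the resulting measure on pairs $(b,z)$. Let $F_b$ be the inverse of $\phi_b'$, extended by $F_b(z)=z-\phi_b'(0)$ for $z<\phi_b'(0)$. Its slopes lie in $[1/\Lambda,1]$, so $\mu\{z\le1\}\le1$.

**Load Serving Entity:** The LSE minimizes $\pi^{da}q+\mathbb EG(q+Y)$ plus its expected payments to the aggregator.

**Social Planner:** Payments cancel, and the system cost is
$$J(q,y)=\pi^{da}q+\mathbb EG(q+Y)+\mathcal C(y).$$

## III. Optimal Scheduling for the Social Planner

A *price* is an $\mathcal F_m$-measurable random variable $p\in[0,1]$. Define the aggregator's profit and best profit at this price by
$$\Pi(p,y)=\mathbb E[pY]-\mathcal C(y),\qquad R(p)=\sup_y\Pi(p,y).$$

**Proposition 1.** *The system cost has a minimizer $(q^*,y^*)$, with value $J^*$. Let $p^*=-G'(q^*+Y^*)$. Then $y^*$ maximizes $\Pi(p^*,\cdot)$, and $(\pi^{da}-\mathbb Ep^*)(q-q^*)\ge0$ for all $q\ge0$. Every $(q,y)$ satisfies*
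$$J(q,y)-J^*\ \ge\ R(p^*)-\Pi(p^*,y)\ \ge\ \tfrac12\|Y-Y^*\|^2.\tag{1}$$

The proof is in Section VIII-A.

## IV. Spot Markets with Contingent Prices

Suppose a spot market at each stage $t$ quotes $\mathbb E_tp^*$. Expected payments are then $\mathbb E[p^*Y]$. By Proposition 1, both parties find the planner's schedule optimal. Thus $m$ spot markets attain $J^*$.

We next describe which units are notified. A *rule* is an adapted sequence $e_t\ge0$ with $\sum_te_t\le1$. It specifies the fraction of a unit notified at each stage. Its value for the unit $(b,z)$ at price $p$ is $\mathbb E\sum_te_t(p-z-b_t)$. Define the advantage of waiting by
$$g_m^p(b,z)=z+b_m-p,\qquad g_t^p=\mathbb E_t(g_{t+1}^p)_+-(b_{t+1}-b_t).$$

**Proposition 2.** *(a) The function $g_t^p(b,\cdot)$ has a unique zero $h_t^p(b)\in[-1,1]$. It has the sign of $z-h_t^p(b)$, and its absolute value is at most $|z-h_t^p(b)|$. Almost surely, for all profiles,*
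$$|h_t^p(b)-h_t^p(b')|\le\frac4\alpha|b-b'|_\infty,\qquad |h_t^p(b)-h_t^{p'}(b)|\le\frac2\alpha\,\mathbb E_t|p-p'|.\tag{2}$$

*(b) The value of a rule falls short of the best value by its regret*
$$\mathbb E\sum_t\Big[e_t\,(g_t^p)_++\Big(1-\sum_{i\le t}e_i\Big)(g_t^p)_-\Big].\tag{3}$$
*For any dispatch, $R(p)-\Pi(p,y)$ is the $\mu$-integral of the regrets of its units.*

*(c) Put $h_t=h_t^{p^*}$, $H_0=-1$ and $H_t=\max(H_{t-1},h_t)$. Then $Y^*=\mu\{z\le H_m(b)\}$ and $y_t^*=(s_t)_+$, where*
$$s_t(b)=F_b(h_t(b))-F_b(H_{t-1}(b))_+.$$

The proof is in Section VIII-B. In words, a unit is notified at the first stage whose threshold exceeds its base cost.

## V. Options Markets and Competitive Equilibrium

### A. Options Market

An *option* has a fixed strike vector $\kappa\in(-\infty,\infty]^m$. Each unit of it can be exercised once, at a stage $t$ chosen by the LSE, for the payment $\kappa_t$. An infinite strike forbids exercise at that stage, so options with a single exercise date are included. A *book* consists of finitely many options $\kappa^j$ with volumes $x_j>0$, all agreed day-ahead.

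Given a book, the LSE chooses $q$ and an exercise rule $e^j$ for each option. It thereby calls $\bar y_t=\sum_jx_je_t^j$ at stage $t$. A *best response* minimizes
$$\pi^{da}q+\mathbb EG(q+Y)+\mathbb E\sum_{j,t}x_j\kappa_t^je_t^j.$$
The aggregator then uses a cheapest dispatch that delivers exactly $\bar y_t$ at every stage. Both convex problems have solutions, by weak compactness. The *welfare gap* is
$$\Delta=J(q,y)-J^*.$$
Option premiums are transfers and do not enter $\Delta$.

### B. Design of the Book

Fix $k\ge2$. The *sampled book* is built in three steps.

1. Let $n=\lfloor(k/2)^{1/m}\rfloor$. Divide $[0,1]^m$, with coordinates $(b_2,\dots,b_m,z)$, into $n^m$ equal cubes.
2. Cut each cube of $\mu$-mass $M$ along the $z$ direction into $\lceil Mk/2\rceil$ *cells* of equal mass.
3. From each cell, independently draw one unit $(b,z)$ according to $\mu$. Write an option with strikes $\kappa_t=z+b_t$ and volume equal to the mass of the cell.

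There are at most $n^m+k/2\le k$ options, each of volume at most $2/k$. The construction makes no use of the forecast model. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix any forecast model and loads satisfying Assumptions 1 and 2, and let $0<\beta<1$. With probability at least $1-\beta$ over the draw of the sampled book, every best response of the LSE satisfies*
$$\Delta\ \le\ \varepsilon_k:=C_0\,\frac{\Lambda m^3}{\alpha}\Big(1+\frac L\alpha\Big)^2\log\frac2\beta\;\cdot k^{-1-1/m}.\tag{4}$$

The proof is in Section VIII-C. The exponent has a simple heuristic explanation. Cells have width $r\approx k^{-1/m}$, and a threshold passes through about $kr$ of them. If each option were served by its own cell, a mass of order $r$ would be misallocated at a unit cost of order $r$. The loss would be $r^2$. With pooling, only the net quantity error matters. That error is of order $\sqrt{kr}/k$, and its square is $r/k$.

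### C. Competitive Equilibrium

Given a book and a best response, let $p=-G'(q+Y)$ be the LSE's marginal value of energy.

**Definition 1.** *A book, a best response and premiums $\pi^o(\kappa)$, quoted for all strike vectors, form an $\varepsilon$-competitive equilibrium if:*

*(i) the LSE cannot lower its total cost by changing its book, its day-ahead purchase and its exercise rules;*

*(ii) the aggregator cannot gain more than $\varepsilon$ by selling a different book, when it takes the premiums as given and expects each option to be exercised optimally at the marginal value $p$.*

The alternative books may contain any number of options.

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\beta$, the sampled book and any best response form an $\varepsilon_k$-competitive equilibrium with the premiums*
$$\pi^o(\kappa)=\max_e\ \mathbb E\sum_te_t(p-\kappa_t).\tag{5}$$

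The proof is in Section VIII-D. The forecast model affects premiums, exercise and dispatch, but not the strikes or volumes.

## VI. Limits on Efficiency

The exponent in Theorem 1 is optimal, even for a designer who knows everything about the instance.

**Theorem 3.** *Let $m\ge1$, $L>0$, $\Lambda>1$ and $(m-1)\alpha<1$. There are a constant $c=c(m,\alpha,\Lambda)>0$ and a forecast model satisfying Assumption 1 such that the following hold.*

*(a) For each $k\ge2$ there are loads satisfying Assumption 2 for which every book of at most $k$ options, under every best response, has*
$$\Delta\ge c\,k^{-1-1/m}.$$

*(b) There is one such population of loads for which, for all $k\ge2$, every book of at most $k$ options, under every best response, has*
$$\Delta\ge c\,k^{-1-1/m}(\log k)^{-5}.$$

The proof is in Section VIII-E. Together, Theorems 1 and 3 give, for these fixed parameters,
$$\sup_{\text{instances}}\ \inf_{\text{books of at most }k\text{ options}}\Delta\ =\ \Theta\big(k^{-1-1/m}\big).$$

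Finally we remove pooling. A *$k$-class schedule* divides the units, in advance, into $k$ measurable groups and applies one rule to all units in a group. Disutility is counted unit by unit. This covers priority classes with random rationing within each class. It also covers options backed by dedicated loads that are called pro rata.

**Theorem 4.** *Under the hypotheses of Theorem 3 with $m\ge2$, there is an instance with $\phi_b(y)=y^2/2$ in which, for all $k\geq 1$, every $k$-class schedule has system cost at least $J^*+c\,k^{-2/m}$.*

The proof is in Section VIII-F.

## VII. Conclusion

In our model, $k$ options replace $m$ intermediate spot markets with a worst-case welfare gap of order $k^{-1-1/m}$. For one stage this is the familiar inverse-square law. For every fixed number of stages it decays faster than $1/k$, because the aggregator nets the errors of its contracts before curtailing loads.

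The lower bound uses disutilities with oscillating curvature, so smoother populations may admit a better exponent. We have not optimized the constant in (4). It also remains to find the best rate for one deterministic book that must serve all forecast models at once, and to treat private forecasts.

## References

[1] D. Muthirayan, D. Kalathil, S. Li, K. Poolla and P. Varaiya, "Selling demand response using options," arXiv:1906.01069, 2019.

[2] H.-P. Chao and R. Wilson, "Priority service: Pricing, investment, and market organization," *American Economic Review*, vol. 77, 1987.

[3] R. Wilson, "Efficient and competitive rationing," *Econometrica*, vol. 57, 1989.

[4] D. Bergemann, E. Yeh and J. Zhang, "Nonlinear pricing with finite information," *Games and Economic Behavior*, vol. 130, 2021.

[5] T. W. Gedra and P. Varaiya, "Markets and pricing for interruptible electric power," *IEEE Transactions on Power Systems*, vol. 8, 1993.

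[6] T. Strauss and S. Oren, "Priority pricing of interruptible electric service with an early notification option," *The Energy Journal*, vol. 14, 1993.

[7] S. Oren, "Integrating real and financial options in demand-side electricity contracts," *Decision Support Systems*, vol. 30, 2001.

[8] R. Kamat and S. Oren, "Exotic options for interruptible electricity supply contracts," *Operations Research*, vol. 50, 2002.

[9] P. Varaiya, F. Wu and J. Bialek, "Smart operation of smart grid: Risk-limiting dispatch," *Proceedings of the IEEE*, vol. 99, 2011.

[10] M. Alizadeh, A. Scaglione, A. Goldsmith and G. Kesidis, "Capturing aggregate flexibility in demand response," arXiv:1404.1955, 2014.

[11] T. Hübner and G. Hug, "Package bids in combinatorial electricity auctions: Selection, welfare losses, and alternatives," arXiv:2502.09420, 2025.

[12] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge University Press, 1987.

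[13] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica*, vol. 10, 1990.

[14] Y. Makovoz, "Random approximants and neural networks," *Journal of Approximation Theory*, vol. 85, 1996.

[15] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," arXiv:2101.12365, 2021.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## VIII. Proofs

### A. Proof of Proposition 1

The function $J$ is convex and continuous on a closed convex subset of a Hilbert space. It is coercive because $\pi^{da}>0$ and $\mathcal C(y)\ge\frac12\sum_t\mathbb E\int y_t^2d\eta$. Hence it has a minimizer. The two optimality claims are its first-order conditions.

With $u=q+Y$ and $u^*=q^*+Y^*$, expanding gives
$$\begin{aligned}J(q,y)-J^*={}&(\pi^{da}-\mathbb Ep^*)(q-q^*)\\&+\mathbb E\big[G(u)-G(u^*)+p^*(u-u^*)\big]\\&+R(p^*)-\Pi(p^*,y).\end{aligned}\tag{6}$$
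The first two terms are nonnegative, which gives the first inequality in (1).

The function $-\Pi(p^*,y)$ remains convex after subtracting $\frac12\mathbb E\int(\sum_ty_t)^2d\eta$. It therefore exceeds its minimum by at least $\frac12\mathbb E\int(\sum_t(y_t-y_t^*))^2d\eta$. Jensen's inequality gives the second inequality. ∎

### B. Proof of Proposition 2

(a) We omit the superscript $p$. Backward induction shows that $g_t$ is convex, nondecreasing and 1-Lipschitz in $z$, with
$$z+b_t-1\le g_t\le\max(z+b_t,-\alpha).$$
So $g_t$ has a zero $h\in[-b_t,1-b_t]$, and $g_t\le-\alpha$ at $z=-b_t-\alpha$. The chord between these two points has slope at least $\alpha/2$. By convexity, $g_t<0$ for $z<h$, and $g_t\ge\frac\alpha2(z-h)$ for $z\ge h$.

It follows that if two such functions differ by at most $d$ everywhere, their zeros differ by at most $2d/\alpha$. The recursion can be written as
$$g_t-b_t=\mathbb E_t\max(g_{t+1}-b_{t+1},-b_{t+1})+b_{t+1}-b_{t+1}=\mathbb E_t\max(g_{t+1}-b_{t+1},-b_{t+1}).$$
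Thus $g_t-b_t$ is 1-Lipschitz in $b$, and $g_t$ is 2-Lipschitz. Induction also gives $|g_t^p-g_t^{p'}|\le\mathbb E_t|p-p'|$. This proves (2).

(b) Let $V_t=\mathbb E_tp-z-b_t+(g_t)_+$ and $V_{m+1}=0$. The recursion gives $\mathbb E_tV_{t+1}=V_t-(g_t)_-$. With $r_t=1-\sum_{i\le t}e_i$, we obtain
$$e_t(\mathbb E_tp-z-b_t)+r_t\mathbb E_tV_{t+1}=r_{t-1}V_t-e_t(g_t)_+-r_t(g_t)_-.$$
Take expectations and sum over $t$. The value of the rule is $\mathbb EV_1$ minus (3). Stopping at the first $t$ with $z\le h_t^p(b)$ makes (3) vanish.

A dispatch can be viewed as notifying the units of each profile in increasing order of $z$. Its profit is the integral of their values. The threshold rules respect this order, so they form a dispatch, and this dispatch attains $R(p)$.

(c) By (b), $y^*$ follows the threshold rules except at ties, which have $\mu$-measure zero. Its cumulative reduction in profile $b$ through stage $t$ is therefore $F_b(H_t(b))_+$. Both formulas follow. ∎

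### C. Proof of Theorem 1

We begin with three lemmas. For bounded measurable $s:B\to\mathbb R$ and $\bar y\ge0$, define
$$Q(s,\bar y)=\min\Big\{\int\big[(v-s_+)^2+2vs_-\big]d\eta:\ v\ge0,\ \int v\,d\eta=\bar y\Big\}.$$
The integrand equals $(v-s)^2-s_-^2$. Hence the minimum is attained at $v=(s+\theta)_+$, where $\theta$ is the largest constant meeting the constraint. The function $Q$ is convex in $\bar y$. For each $v\ge0$, the square root of the integrand is 1-Lipschitz in $s$. Minkowski's inequality gives
$$\sqrt{Q(s,\bar y)}\le\sqrt{Q(s',\bar y)}+\sup|s-s'|.\tag{7}$$

**Lemma 1 (exact delivery).** *Any bounded adapted calls $\bar y_t\ge0$ can be delivered by a dispatch with*
$$R(p^*)-\Pi(p^*,y)\le\frac{\Lambda m^2}2\sum_t\mathbb EQ(s_t,\bar y_t).$$

*Proof.* Let $y_t=(s_t+\theta_t)_+$ attain $Q(s_t,\bar y_t)$. This is $\mathcal F_t$-measurable. Fix a scenario and a profile $b$, and put
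$$X_t=\sum_{i\le t}y_i(b),\qquad X_t^*=\sum_{i\le t}s_i(b)_+,\qquad \zeta_t=F_b(h_t(b)).$$
Then $\zeta_t=X_t^*-s_t(b)_-$.

For the unit at position $\zeta$, the quantity $g_t^{p^*}$ has the sign of $\zeta-\zeta_t$ and size at most $\Lambda|\zeta-\zeta_t|$. By (3), stage $t$ contributes at most $\Lambda$ times
$$\int_{X_{t-1}}^{X_t}(\zeta-\zeta_t)_+d\zeta+\int_{X_t}^\infty(\zeta_t-\zeta)_+d\zeta\ \le\ \tfrac12(X_t-X_t^*)^2+y_t(b)s_t(b)_-.$$
Here we used $(\zeta-\zeta_t)_+\le(\zeta-X_t^*)_++s_t(b)_-$ and $\zeta_t\le X_t^*$. By Cauchy–Schwarz,
$$\sum_t(X_t-X_t^*)^2\le m^2\sum_t\big(y_t(b)-s_t(b)_+\big)^2.$$
Sum over $t$ and integrate over profiles and scenarios. ∎

Regard the sampled book as an atomic measure $\nu$ on pairs $(b,z)$. Let $\mathbb P'$ and $\mathbb E'$ refer to its draw, while $\mathbb E$ continues to average over scenarios. Put
$$\rho=\frac5{\alpha n},\qquad\gamma=\frac{2\rho}k\le\frac{40}\alpha\,k^{-1-1/m}.\tag{8}$$

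Call $Z\ge0$ *light-tailed* if $\mathbb P'(Z\ge x)\le2e^{-3x/8}$ for all $x>0$. Integrating the tail gives $\mathbb E'e^{Z/8}\le2$.

A *band* is a set $D=\{(b,z):f(b)<z\le h(b)\}$, where $f$ and $h$ are $(4/\alpha)$-Lipschitz and $h\le1$. Its *thickness* is $s(b)=F_b(h(b))-F_b(f(b))_+$. Thus $\mu(D)=\int s_+d\eta$.

The next lemma requires no lower bound on the size of the band. A small band offers few cheap adjustments, but its sampling variance is correspondingly small.

**Lemma 2 (sampling).** *For each fixed band there is a light-tailed $Z$ such that, almost surely,*
$$(\nu(D)-\mu(D))^2\le4\gamma Z,\qquad Q(s,\nu(D))\le8\gamma Z.$$

*Proof.* Call a cell *cut* if it has positive mass both inside and outside $D$. Within profile $b$, let $v_0(b)$ be the mass in cut cells inside $D$, and let $v_1(b)$ be the mass in cut cells outside $D$. Put $M_i=\int v_id\eta$.

The functions $z-f(b)$ and $z-h(b)$ vary by at most $\rho$ on a cell. Every point of a cut cell therefore has $z$ within $\rho$ of $f(b)$ or $h(b)$, and it satisfies $f(b)-\rho\le z\le h(b)+\rho$. Since $F_b$ is 1-Lipschitz,
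$$v_0\le s_+,\qquad v_0+v_1\le4\rho,\qquad s\ge-2\rho\ \text{ wherever }v_1>0.\tag{9}$$
For the last claim, choose such a $z$ with $F_b(z)\ge0$. Then $F_b(h(b))\ge F_b(z)-\rho$ and $F_b(f(b))_+\le F_b(z)+\rho$.

Let $\mathcal E=\nu(D)-\mu(D)$. If no cell is cut, then $\mathcal E=0$ and we take $Z=0$. Otherwise $-M_0\le\mathcal E\le M_1$. Moreover, $\mathcal E$ is a sum of independent centered terms bounded by $2/k$, with total variance at most $2M_0/k$.

Bernstein's inequality [16] states that such a sum, with terms bounded by $a$ and variance at most $V$, has absolute value at least $x$ with probability at most $2\exp(-x^2/(2V+2ax/3))$. Hence
$$Z=\frac k2\min\Big(\frac{\mathcal E^2}{M_0},\,|\mathcal E|\Big)$$
is light-tailed. Since $M_0$ and $|\mathcal E|$ are at most $4\rho$, we have $\mathcal E^2\le4\gamma Z$.

If $|\mathcal E|\le M_0$, take $v=s_++(\mathcal E/M_0)v_0$ in the definition of $Q$. By (9), it is feasible and costs at most $4\rho\mathcal E^2/M_0=4\gamma Z$.

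If $\mathcal E>M_0$, take $v=s_++(\mathcal E/M_1)v_1$. By (9), it costs at most
$$4\rho\mathcal E^2/M_1+4\rho\mathcal E\le8\rho\mathcal E=8\gamma Z.\qquad∎$$

Let $\hat Y=\nu\{z\le H_m(b)\}$. This is the total that would be exercised at the spot prices. Put $A=\|\hat Y-Y^*\|^2$.

**Lemma 3 (price stability).** *Take any best response, and let $p=-G'(q+Y)$. Then*
$$\|p-p^*\|^2\le L^2A,\qquad\mathbb E[(p^*-p)(Y-Y^*)]\le LA.$$
*Every dispatch delivering its calls satisfies $J(q,y)-J^*\le LA+R(p^*)-\Pi(p^*,y)$.*

*Proof.* The LSE's first-order conditions say that each option is exercised optimally at price $p$, and that $(\pi^{da}-\mathbb Ep)(q^*-q)\ge0$. Adding the corresponding inequalities at $p^*$ gives
$$\mathbb E[(p-p^*)(Y-\hat Y)]\ge0,\qquad\mathbb E[p-p^*](q-q^*)\ge0.$$
Let $N=\mathbb E[(p^*-p)(Y-Y^*)]$. The first inequality gives $N\le\|p-p^*\|\sqrt A$. Since $G'$ is nondecreasing and $L$-Lipschitz, the second gives
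$$\|p-p^*\|^2\le L\,\mathbb E[(p^*-p)(u-u^*)]\le LN,$$
where $u=q+Y$. The first two claims follow.

In (6), the first term is at most $\mathbb E[p-p^*](q-q^*)$. By convexity, the second is at most $\mathbb E[(p^*-p)(u-u^*)]$. These bounds sum to $N\le LA$. ∎

We now prove the theorem. The actual exercise thresholds depend on the draw, so Lemma 2 does not apply to them directly. We enclose the exercised set between bands from a fixed countable family.

For a scenario, a stage $t$ and an integer $i\ge1$, let $\sigma_i=i\sqrt\gamma$ and
$$D_{t,i}^\pm=\{H_{t-1}(b)\mp\sigma_i<z\le\min(h_t(b)\pm\sigma_i,1)\}.$$
By (2) these are bands. They do not depend on the draw, and their thicknesses are within $2\sigma_i$ of $s_t$. Let $Z_{t,i}^\pm$ be the variables from Lemma 2, and define
$$S_t^\pm=\sup_{i\ge1}(Z_{t,i}^\pm-i^2)_+.$$
For each scenario, $S_t^\pm$ is light-tailed by a union bound, since $\sum_{i\ge1}e^{-3i^2/8}<1$. Lemma 2 applied to $\{-1<z\le H_m(b)\}$ also gives $A\le4\gamma\,\mathbb EZ_0$, with $Z_0$ light-tailed in each scenario. By Fubini's theorem, for almost every draw, all the bounds from Lemma 2 hold in almost every scenario.

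Fix such a draw and any best response. Let $\delta=\frac2\alpha\max_t\mathbb E_t|p-p^*|$. Doob's $L^2$ maximal inequality and Lemma 3 give
$$\mathbb E\delta^2\le16(L/\alpha)^2A.$$
In each scenario choose the least $i$ with $\sigma_i>\delta$. Then $\sigma_i\le\delta+\sqrt\gamma$. By (2), every threshold at $p$ differs from its counterpart at $p^*$ by less than $\sigma_i$.

Each option has zero regret (3) at $p$. Thus options in $D_{t,i}^-$ are exercised in full at stage $t$, and options outside $D_{t,i}^+$ are not exercised at that stage. Consequently
$$\nu(D_{t,i}^-)\le\bar y_t\le\nu(D_{t,i}^+).$$
Convexity of $Q$, inequality (7) and Lemma 2 now give
$$\begin{aligned}Q(s_t,\bar y_t)&\le8\sigma_i^2+16\gamma\max(Z_{t,i}^+,Z_{t,i}^-)\\&\le24\sigma_i^2+16\gamma(S_t^++S_t^-)\\&\le48\delta^2+48\gamma+16\gamma(S_t^++S_t^-).\end{aligned}$$

The cheapest dispatch $y$ delivers the same total as the dispatch of Lemma 1, at no greater cost. Therefore
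$$(L+L^2/2)A+R(p^*)-\Pi(p^*,y)\le\Gamma,\tag{10}$$
where
$$\Gamma=\gamma\,\mathbb E\Big[(4L+2L^2)Z_0+\Lambda m^2\sum_t\Big(1536\frac{L^2}{\alpha^2}Z_0+24+8S_t^++8S_t^-\Big)\Big].$$
Lemma 3 gives $\Delta\le\Gamma$. The variable $\Gamma$ depends on the draw but not on the best response.

The constant $1$ is light-tailed. Hence $\Gamma=\gamma K\bar Z$, where $\bar Z$ is a weighted average of light-tailed variables, and the sum $K$ of the coefficients is at most an absolute constant times $\Lambda m^3(1+L/\alpha)^2$. Jensen's inequality gives $\mathbb E'e^{\bar Z/8}\le2$. So $\bar Z\le8\log(2/\beta)$ with probability at least $1-\beta$. On this event, (8) gives $\Gamma\le\varepsilon_k$ for a suitable absolute $C_0$. ∎

### D. Proof of Theorem 2

Suppose the LSE chooses any book, purchase $q'$ and exercise rules with total $Y'$. By (5), its premiums and expected strike payments sum to at least $\mathbb E[pY']$. Equality holds when the rules are optimal at $p$. Its cost is therefore at least
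$$\pi^{da}q'+\mathbb E[G(q'+Y')+pY'].$$
By convexity and the first-order condition for $q$, this expression is minimized at $(q,Y)$. The given book and best response attain that minimum. This proves (i).

By the same equality, a book exercised optimally at $p$ and delivered by $y'$ earns the aggregator $\Pi(p,y')\le R(p)$. Its actual profit is $\Pi(p,y)$. By (1), every $y'$ satisfies
$$\begin{aligned}\Pi(p,y')&\le R(p^*)-\tfrac12\|Y'-Y^*\|^2+\mathbb E[(p-p^*)Y']\\&\le R(p^*)+\mathbb E[(p-p^*)Y^*]+\tfrac12\|p-p^*\|^2.\end{aligned}$$
Hence
$$R(p)-\Pi(p,y)\le R(p^*)-\Pi(p^*,y)+\mathbb E[(p^*-p)(Y-Y^*)]+\tfrac12\|p-p^*\|^2.$$
By Lemma 3 and (10), this is at most $\Gamma$. On the event of Theorem 1, $\Gamma\le\varepsilon_k$. ∎

### E. Proof of Theorem 3

Take $\pi^{da}=1$ and $l=3+1/L$. Let $w$ be uniform on $[0,1/L]$ and independent of $\mathcal F_m$. The real-time price will be $\mathcal F_m$-measurable with mean below $1$. Then Assumption 1 holds, and $-G'(u)\le\pi^{rt}$, with equality for $u\le3$. Both the planner and the LSE choose $q=0$. Since $Y^*\le1$, we have $p^*=\pi^{rt}$.

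For $m=1$, take $\phi(y)=y^2/2$ and $\pi^{rt}$ uniform on $[0,1]$. Then $Y^*=\pi^{rt}$. Whenever $Y<3$, it almost surely equals the volume of options with strike below $\pi^{rt}$, which takes at most $k+1$ values. Otherwise $|Y-Y^*|\ge2$. Thus $|Y-Y^*|$ is at least the distance from $\pi^{rt}$ to a fixed set of $k+2$ points. By (1), $\Delta\ge1/(24(k+2)^2)$, which proves both parts.

From now on $m\ge2$. Positive constants $c,C$ may change from line to line and depend only on $m,\alpha,\Lambda$.

*Step 1: the later forecasts.* Choose $\alpha<\alpha'<1/(m-1)$ and put $b_t^\circ=(t-1)\alpha'$. Choose $z^\circ>0$ and $\bar p<1$ with $z^\circ+b_m^\circ<\bar p$. Let $\underline p=\min(\alpha,z^\circ/3)$. Fix a small open box of units around $(b^\circ,z^\circ)$, with profiles in $B$, whose cost vectors $\kappa_t=z+b_t$ satisfy
$$2\underline p<\kappa_1<\dots<\kappa_m<\bar p.$$
We call this box the *patch*. Let $\eta$ be uniform on its set of profiles.

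Define $m+1$ branches, whose label is revealed at stage 2.

- In branch $0$, $\pi^{rt}$ is uniform on $[0,\underline p]$ and is revealed at stage 2.
- In branch $1$, $\pi^{rt}=\underline p$.
- In branch $2$, $\pi^{rt}=\bar p$.
- In branch $i\in\{3,\dots,m\}$, $\pi^{rt}$ equals $\bar p$ with probability $\underline p$ and equals $\underline p$ otherwise. It is revealed at stage $i$.

For any strike vector, let $U_i(\kappa)$ be the least expected cost of one unit in branch $i$, obtained by exercising at a stage $t\ge2$ or by paying $\pi^{rt}$. With $\kappa_*=\min_{t\ge2}\kappa_t$, we have
$$U_0\le U_1=\min(\kappa_*,\underline p)\le U_i\qquad(i\ge2),$$
and $U_0=U_1$ only if $\kappa_*\le0$. On the patch,
$$U_0=\underline p/2,\quad U_1=\underline p,\quad U_2=\kappa_2,\quad U_i=\underline p\,\kappa_i+(1-\underline p)\underline p\quad(i\ge3).$$

Whenever $U_0<\kappa_1<\infty$, define
$$\Phi_i(\kappa)=\frac{U_i-\kappa_1}{\kappa_1-U_0},\qquad i=1,\dots,m.$$
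On the patch, $\Phi_1$ depends only on $\kappa_1$, and $\Phi_i$ depends only on $(\kappa_1,\kappa_i)$. Each $\partial\Phi_i/\partial\kappa_i$ is nonzero. So $\Phi$ is a diffeomorphism from the patch onto its image.

*Step 2: the first forecast.* Since $\Phi_2>0$ on the patch, we can choose $v_2,\dots,v_m\ge1$ so that $u_1=\Phi_1+\sum_{i\ge2}v_i\Phi_i$ has a positive value $\theta^\circ$ at $(b^\circ,z^\circ)$. For the rest of the paper, $u=(u_1,u')$ denotes these coordinates, with $u'=(\Phi_2,\dots,\Phi_m)$.

Choose $0<a_0<1$ and a closed cube $W$ in the image of the patch, centered at the image of $(b^\circ,z^\circ)$. Take both so small that
$$|u_1+a\cdot u'-\theta^\circ|\le\theta^\circ/4\qquad\text{for }u\in W,\ a\in\mathcal A:=[-a_0,a_0]^{m-1}.\tag{11}$$
Let $I=[\theta^\circ/2,3\theta^\circ/2]$.

With probability $1/2$, stage 1 announces a *peak*: $\pi^{rt}=1$, and no further information arrives. Otherwise it announces a uniform point $(\theta,a)\in I\times\mathcal A$. The branches then have probabilities proportional to
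$$(\theta,\ 1,\ v_2+a_2,\ \dots,\ v_m+a_m).$$
Let $\Sigma$ be the sum of these weights. For every $\kappa$ with $U_0<\kappa_1<\infty$, the cost of exercising at stage 1 minus the cost of waiting is
$$\frac{\kappa_1-U_0}{\Sigma}\,(\theta-u_1-a\cdot u').\tag{12}$$

*Step 3: the loads.* Every unit has $\kappa_*\ge\alpha\ge\underline p$. Hence, for $z>\underline p/2$, its $\Phi_1$ equals $(\underline p-z)/(z-\underline p/2)$, which determines $z$. So only units in the patch are mapped into $W$.

Let $\tilde\mu$ be the image under $u$ of $\mu$ restricted to $\underline p/2<z\le1$. On $W$ it has density $\mathcal J(u)F_b'(z)$, where $\mathcal J$ is a fixed positive continuous function. Since $\Lambda>1$, we can shrink $W$ and choose $d_0,d_1>0$ with
$$\mathcal J/\Lambda\le d_0-d_1,\qquad d_0+d_1\le\mathcal J\qquad\text{on }W.$$
Given numbers $f_j\ge0$ with $\sum_{j\ge1}f_j\le1$, put
$$f(u)=d_0+d_1\sum_{j\ge1}f_j\cos(4^ju_1).$$
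Set $F_b(0)=0$, with $F_b'=f/\mathcal J$ on the preimage of $W$ and $F_b'=1$ elsewhere. This defines loads satisfying Assumption 2, and $\tilde\mu$ has density $f$ on $W$.

*Step 4: reduction to half-spaces.* Fix a book of at most $k$ options and a best response. Each option is exercised optimally at $p=-G'(Y)$. Call an option *relevant* if $\min_t\kappa_t\le\bar p$.

Suppose the relevant volume is at least $2$. Then $Y\ge2$ at the peak, since otherwise $p=1$ and all relevant options would be exercised. In this case (1) gives $\Delta\ge1/4$, which suffices.

We may therefore assume that the relevant volume is below $2$. Off the peak only relevant options are exercised, so $p=\pi^{rt}$. Let $\lambda(\kappa)$ be the probability that $\pi^{rt}<\kappa_*$ in branch $0$. For almost every $(\theta,a)$, the expected fraction of an option exercised over all stages, given branch $0$, is as follows.

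- If $U_0<\kappa_1<\infty$, it is $1-\lambda+\lambda\mathbf 1\{\theta<u_1+a\cdot u'\}$, by (12).
- If $\kappa_1=\infty$, it is $1-\lambda$.
- If $\kappa_1\le U_0$, it is $1$. Immediate exercise is strictly best unless $\kappa_1=U_0=U_1$. In that case $\kappa_*\le0$, and any remainder is exercised later.

The same formulas describe the planner's units, for which $\lambda=1$. Therefore $D(\theta,a)=\mathbb E[Y^*-Y\mid\theta,a,\text{branch }0]$ has the form
$$D(\theta,a)=D_0+(\tilde\mu-\tilde\nu)\{u:\theta<u_1+a\cdot u'\}.\tag{13}$$
Here $|D_0|\le3$, and $\tilde\nu$ is a positive measure supported on at most $k$ points, with mass at most $2$. Extend $D$ to all real $\theta$ by (13), so that $|D|\le6$. The probability of branch $0$ is bounded below. By (1) and Jensen's inequality,
$$\Delta\ge c\int_{I\times\mathcal A}D^2.\tag{14}$$

*Step 5: test functions.* Fix a Schwartz function $\chi\ge0$ on $\mathbb R^m$ with integral $1$, whose Fourier transform is supported in $|\xi|\le a_0/2$. A normalized square of a real band-limited Schwartz function will do. Let $W'$ be the cube concentric with $W$ and of half its side. For $n\ge1$ and measurable $W''\subset W'$, put
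$$S(u)=\int_{W''}n^m\chi(n(u-x))\,dx,\qquad T(u)=S(u)e^{\mathrm inu_1}.$$
Then $0\le S\le1$ and $\int S=|W''|$.

**Lemma 4.** *$\ \big|\int T\,d(\tilde\mu-\tilde\nu)\big|\le Cn^{(m+1)/2}\sqrt\Delta+C/n$.*

*Proof.* The transform $\hat T(\xi)=\int T(u)e^{-\mathrm i\xi\cdot u}du$ is smooth. It is supported where $n/2\le\xi_1\le3n/2$ and $|\xi'|\le a_0\xi_1$. Define
$$\psi_T(\theta,a)=(2\pi)^{-m}\int_0^\infty\mathrm i\,\xi_1^m\,\hat T(\xi_1,\xi_1a)e^{\mathrm i\xi_1\theta}d\xi_1.$$
This function vanishes for $a\notin\mathcal A$. It decays rapidly in $\theta$, uniformly in $a$, and its integral in $\theta$ is zero. Fourier inversion with the substitution $\xi'=\xi_1a$ gives
$$T(u)=\iint\psi_T(\theta,a)\,\mathbf 1\{\theta<u_1+a\cdot u'\}\,d\theta\,da.$$
Thus $\int T\,d(\tilde\mu-\tilde\nu)=\iint\psi_TD$. Plancherel's theorem and the same substitution give
$$\iint|\psi_T|^2=C\int\xi_1^{m+1}|\hat T(\xi)|^2d\xi\le Cn^{m+1}.$$
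By Cauchy–Schwarz and (14), the region $\theta\in I$ contributes at most $Cn^{(m+1)/2}\sqrt\Delta$.

For the remaining region, let $T_0(u)=\chi(u)e^{\mathrm iu_1}$. Scaling and translation give
$$\psi_T(\theta,a)=\int_{W''}e^{\mathrm inx_1}n^{m+1}\psi_{T_0}\big(n(\theta-x_1-a\cdot x'),a\big)\,dx.$$
For $\theta\notin I$, (11) gives $|\theta-x_1-a\cdot x'|\ge\theta^\circ/4$. The fixed function $\psi_{T_0}$ decays faster than any power, so $\iint_{\theta\notin I}|\psi_T|\le C/n$. Since $|D|\le6$, the lemma follows. ∎

*Step 6: avoiding the atoms.* Take $n=4^j$ with $f_j>0$. Obtain $W''$ from $W'$ by deleting a ball of radius $r/n$ around each atom of $\tilde\nu$, where $r\ge1$. The decay of $\chi$ gives
$$\Big|\int T\,d\tilde\nu\Big|\le2\int_{|x|\ge r}\chi\le Cr^{-(2m+2)}.$$

Outside $W$, both the supremum and the integral of $S$ are at most $C/n$. Also, $\hat S$ vanishes for $|\xi|\ge n/2$, while every nonzero frequency of $e^{\mathrm inu_1}f(u)$ has size at least $3n/4$. Hence
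$$\int T\,d\tilde\mu=\int_{\mathbb R^m}Tf\,du+O(1/n)=\tfrac12d_1f_j|W''|+O(1/n).$$

Choose $r=C_1f_j^{-1/(2m+2)}$, with $C_1$ so large that $|\int T\,d\tilde\nu|\le d_1f_j|W'|/16$. Suppose that
$$4^j\ge C_2f_j^{-1/(2m+2)}k^{1/m}\qquad\text{and}\qquad4^j\ge C_2/f_j,\tag{15}$$
with $C_2$ sufficiently large. The first condition ensures $|W''|\ge|W'|/2$. The second ensures that the $O(1/n)$ terms, including that of Lemma 4, total at most $d_1f_j|W'|/16$. Lemma 4 then gives
$$\Delta\ge c\,f_j^2\,4^{-j(m+1)}.\tag{16}$$

For (a), take the least $j\ge1$ with $4^j\ge C_2k^{1/m}$. Set $f_j=1$ and all other coefficients to zero. Then (16) gives $\Delta\ge ck^{-1-1/m}$.

For (b), set $f_j=1/(2j^2)$ for all $j$. The least $j$ satisfying (15) obeys $j\le C\log k$ and $4^j\le Cj^{1/(m+1)}k^{1/m}$. Then (16) gives $\Delta\ge cj^{-5}k^{-1-1/m}$, which proves (b). ∎

### F. Proof of Theorem 4

Use the forecast model, the distribution $\eta$ and the cube $W$ of the preceding proof, with $\phi_b(y)=y^2/2$. On $W$, the measure $\tilde\mu$ has the bounded positive density $\mathcal J$.

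Identity (6) remains valid when disutility is counted unit by unit. So the excess cost of a $k$-class schedule is at least the $\mu$-integral of the regrets (3). Let $\ell(u)$ be the regret of the unit with coordinates $u\in W$. Off the peak, its advantage of waiting $g_1$ is given by (12), and the prefactor there is bounded below.

Two units $u,\tilde u\in W$ in the same group share the fraction $e_1$. When their values of $g_1$ have opposite signs, their stage-1 regrets sum to at least the smaller absolute value. This happens whenever $\theta$ lies between $u_1+a\cdot u'$ and $\tilde u_1+a\cdot\tilde u'$. By (11), that interval lies in $I$. Integrating over $\theta$ and $a$ gives
$$\ell(u)+\ell(\tilde u)\ge c\int_{\mathcal A}\big(u_1-\tilde u_1+a\cdot(u'-\tilde u')\big)^2da\ge c\,|u-\tilde u|^2.$$

Suppose group $j$ has mass $M_j$ in $W$. Since the density is bounded, at least half of this mass lies at distance at least $cM_j^{1/m}$ from any given point. Integrating the last inequality over pairs in the group shows that its total regret is at least $cM_j^{1+2/m}$. Finally, $\sum_jM_j=\tilde\mu(W)>0$, and convexity gives
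$$\sum_{j=1}^kM_j^{1+2/m}\ge\tilde\mu(W)^{1+2/m}\,k^{-2/m}.\qquad∎$$
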